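# An Approximation Scheme for Generalized Performance Metrics on the Hypercube

Claude

*Autonomous unpublished manuscript*

## Abstract

Metrics such as the F-measure and the Jaccard coefficient can be optimized by minimizing a class-weighted risk. When positives are rare, that risk must be minimized to an accuracy proportional to the class prior, and the standard agnostic learners no longer run in polynomial time. We give a polynomial-time approximation scheme for binary features and arbitrary labels. For every fixed $\gamma>0$, the shortfall of our classifier from a perfect score is at most $1+\gamma$ times that of the best halfspace, plus $\epsilon$. The running time is polynomial in the dimension $d$, in $1/\epsilon$ and in the inverse class prior. The feature distribution may be unknown. We require only that its collision probability be within a polynomial factor of that of the uniform distribution. The result extends to Boolean functions of a fixed number of halfspaces. For accuracy, it gives error $(1+\gamma)\mathrm{OPT}+\epsilon$ on the hypercube. The main step shows that halfspaces can be agnostically learned to any fixed accuracy, under every distribution on the cube, in time polynomial in $d$ and exponential only in the entropy deficiency of the features.

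## 1 Introduction

Classifiers for rare events are usually evaluated by a ratio of entries of the confusion matrix. Koyejo et al. [1] showed that such metrics have thresholded Bayes classifiers, and proposed to learn them by weighted risk minimization with a search over the weight. Their analysis relies on minimizing a surrogate over all functions. In high dimensions one instead competes with a restricted class, most often the halfspaces. Can this be done efficiently when no model for the labels is assumed?

The difficulty is one of scale. If the class prior is $\pi$, a change of order $\pi$ in the weighted risk can change the F-measure by a constant. Polynomial regression achieves additive error $\epsilon$ in time $d^{\mathrm{poly}(1/\epsilon)}$ under the uniform distribution [6], so its exponent grows as positives become rarer. What is needed is a multiplicative approximation. The known approximation schemes use smoothness of the feature distribution near the decision boundary. Binary features can place much of their mass exactly on a hyperplane, or at many widely separated distances from it.

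We prove three results.

1. Linear-fractional metrics, including accuracy, the AM measure, $F_\beta$ and Jaccard, admit an approximation scheme on the cube (Theorem 2).
2. Under any feature distribution of Shannon entropy at least $d\ln2-\Delta$, halfspaces are agnostically learnable to accuracy $\gamma$ in time $(de^\Delta)^{\mathrm{poly}(1/\gamma)}$ (Theorem 9). No independence, symmetry or margin is required.
3. The false positives and the false negatives of any halfspace can be matched simultaneously within a factor $1+\gamma$, up to a small additive error (Theorem 10).

The second result yields the other two, because reweighting the data by a factor of at most $1/\epsilon$ costs only $O(\log(1/\epsilon))$ in collision entropy. To prove it, we find a subspace of dimension proportional to $\Delta$ outside of which the unknown halfspace has a margin. We search exhaustively inside that subspace and use polynomial regression outside it.

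**Related Work.** Reductions from generalized metrics to weighted or surrogate risks appear in [1–5]. They do not give an efficient agnostic learner for halfspaces.

For accuracy, additive guarantees are known under uniform, product and permutation-invariant distributions [6, 7]. Awasthi et al. [8] obtained a constant-factor approximation under log-concave distributions, and Daniely [9] gave an approximation scheme on the sphere. Recent work treats biased halfspaces under Gaussian and log-concave distributions [10]. Diakonikolas et al. [11] noted in 2021 that no constant-factor algorithm was known for any discrete distribution. On the cube, De et al. [12] obtained a guarantee much weaker than a constant factor, and a recent preprint [13] gives an efficient semi-agnostic learner with near-optimal error. We know of no earlier approximation scheme on the cube, even for accuracy under the uniform distribution.

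Several of our tools are borrowed:

- potential-based agnostic boosting [14] and the construction of predictors by repeated correction [15];
- control of a predictable drift by relative entropy [16];
- the separation of large and small weights [17] and the iterative enlargement of a subspace [18];
- local search on a determinant [19] and Fourier mollification [20].

The new steps are Lemmas 4, 6 and 7 and their combination in Proposition 8.

## 2 Generalized Performance Metrics

Let $(X,Y)\sim\mathbb P$ take values in $\{-1,1\}^d\times\{0,1\}$, with $d\ge2$. Write $\mu$ for the law of $X$, $U$ for the uniform distribution, and $\pi=\mathbb P(Y=1)$. For a classifier $\theta$, let
$$\mathrm{FP}(\theta)=\mathbb P(\theta=1,Y=0),\qquad \mathrm{FN}(\theta)=\mathbb P(\theta=0,Y=1),\qquad R_\delta=\delta\,\mathrm{FP}+(1-\delta)\,\mathrm{FN}.$$
Let $\mathcal H_k$ be the class of all Boolean functions of $k$ halfspaces, with arbitrary weights and thresholds. We assume nothing about $Y$ given $X$.

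**Assumption 1.** *For a known number $\chi$, we have $\sum_x\mu(x)^2\le\chi\,2^{-d}$.*

A linear-fractional metric that gives a perfect classifier the score one can be written as
$$1-\mathcal L=\frac{a_1\mathrm{FP}+a_2\mathrm{FN}}{b_0+b_1\mathrm{FP}+b_2\mathrm{FN}}.\tag{1}$$
We take the five constants as given and scale them to lie in $[-1,1]$. We require $0\le\mathcal L\le1$, and $a_j\ge\max(0,b_j)$ for $j=1,2$, so that errors never improve the score. We also require that the denominator be at least $b_0/B>0$ for every classifier, where $B\ge1$.

| Metric | $1-\mathcal L$ | $b_0$ after scaling | $B$ |
|---|---|---|---|
| Accuracy | $\mathrm{FP}+\mathrm{FN}$ | $1$ | $1$ |
| AM | $\frac{\pi\mathrm{FP}+(1-\pi)\mathrm{FN}}{2\pi(1-\pi)}$ | $2\pi(1-\pi)$ | $1$ |
| $F_\beta$ | $\frac{\mathrm{FP}+\beta^2\mathrm{FN}}{(1+\beta^2)\pi+\mathrm{FP}-\mathrm{FN}}$ | $\pi$ | $1+\beta^{-2}$ |
| Jaccard | $\frac{\mathrm{FP}+\mathrm{FN}}{\pi+\mathrm{FP}}$ | $\pi$ | $1$ |

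**Theorem 2.** *(Main Result 1) Let Assumption 1 hold, let $\mathcal L$ be as above, and let $\gamma,\epsilon\in(0,1)$. There is an algorithm that runs in time $(d\chi/(\epsilon b_0))^{\mathrm{poly}(kB/\gamma)}$ and, with probability at least $0.9$, returns a deterministic classifier $\hat\theta$ with*
$$1-\mathcal L(\hat\theta)\le(1+\gamma)\min_{f\in\mathcal H_k}\big(1-\mathcal L(f)\big)+\epsilon .$$
*It uses $d^{\mathrm{poly}(kB/\gamma)}\,\mathrm{poly}(1/(\epsilon b_0))$ examples.*

**Remark 3.** *In every row of the table, $B$ is independent of $\pi$, so class imbalance does not enter the exponent. The learner is improper: $\hat\theta$ need not belong to $\mathcal H_k$.*

## 3 Algorithms

Our first algorithm minimizes the error rate up to an additive constant. It is given a bound $\Delta\ge1$ on the *entropy deficiency* $\mathrm{KL}(\mu\|U)=d\ln2-H(\mu)$. Its subroutines are specified in Section 3.1.

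---

**Algorithm 1:** Regression with subspace search

**Input:** A labeled sample $S$, and parameters $k,\gamma,\Delta$.

1. Fit a predictor $m_i(x_1,\dots,x_{i-1})$ of each feature, and set $\xi=x-m$ (Lemma 4 with $T=S$).
2. Compute a list of subspaces (Proposition 8), and a list of affine functions for each (Lemma 5).
3. For every $k$-tuple $z_1',\dots,z_k'$ of listed functions, fit the labels by $L_1$ regression with polynomials of degree $D$ in $(\mathrm{clip}\,z'_1,\dots,\mathrm{clip}\,z'_k,\xi)$.

**Return:** The thresholded fit with the least empirical error, over all tuples and thresholds.

---

Our second algorithm boosts the first. As in [1], it searches over the class weight. Put $y=2Y-1$ and $\omega(u)=\min(1,\max(0,1-u))$. Let $c_\delta(1)=1-\delta$ and $c_\delta(-1)=\delta$. For a real-valued score $\phi$, define
$$Z_\phi=\mathbb E\big[c_\delta(y)\,\omega(y\phi(X))\big],\qquad d\mathbb P_\phi=Z_\phi^{-1}c_\delta(y)\,\omega(y\phi(x))\,d\mathbb P .$$
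We sample from $\mathbb P_\phi$ by rejection. In this algorithm, classifiers and signs take values $\pm1$.

---

**Algorithm 2:** Weighted boosting

**Input:** Parameters $k,\gamma,\epsilon,\chi$. Set $\gamma'=\gamma/10$.

For each $\delta$ in a grid of $[0,1]$ with spacing at most $\epsilon/3$, start from $\phi=0$ and repeat:

1. Estimate $Z_\phi$ to within $\epsilon/4$. Stop if the estimate is at most $3\epsilon/4$.
2. Run Algorithm 1 on $\mathbb P_\phi$ with accuracy $\gamma'$ and $\Delta=\ln(4\chi/\epsilon^2)$, obtaining $h$.
3. For $g\in\{h,-\mathrm{sign}\,\phi\}$, estimate $\mathbb E_{\mathbb P_\phi}[yg]$ to within $\gamma'/2$. If an estimate exceeds $3\gamma'/2$, add $(\gamma'\epsilon/2)g$ to $\phi$ for one such $g$. Otherwise stop.

**Return:** The list of final classifiers $\mathrm{sign}\,\phi$, one for each $\delta$.

---

### 3.1 Guarantees for the proposed algorithms

For Algorithm 1, set
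$$\alpha=\frac{\gamma}{10k},\qquad\kappa=c\alpha,\qquad\eta=\frac\kappa4,\qquad\tau=\kappa^4,\qquad D=8\Big\lceil \frac{Ck^2}{\kappa^4}\Big\rceil,\qquad\zeta=(2d)^{-D}.$$
Here $c$ is a small absolute constant and $C$ is a large one. We write $\mathrm{poly}$ for a quantity bounded by $(k/\gamma)^{O(1)}$, and $\mathrm{clip}$ for truncation to $[-1/\eta,1/\eta]$.

The sample has size $n=d^{\mathrm{poly}}$. The symbols $\mathbb E_T$ and $\Pr_T$ denote empirical averages over $T\subseteq S$. The lemmas assume that $S$ is *good*, an event of probability at least $0.95$ defined in Appendix A. They also assume that the random subsamples used in their proofs do not fail. The proof of Theorem 9 accounts for these events. All proofs are in Appendix B.

The first lemma extracts what we need from the entropy bound. Its use of subsets allows us to condition on what has already been learned.

**Lemma 4.** *Let $T\subseteq S$ with $|T|\ge\kappa^3n$. In time $d^{\mathrm{poly}}$ one can compute predictors $m$, residuals $\xi=x-m$, and a subspace $W(T)$ of dimension at most $\mathrm{poly}\cdot\Delta$, such that every unit vector $v$ satisfies the following.*

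*(a) For even $q\le D$, $\big(\mathbb E_T(v\cdot\xi)^q\big)^{1/q}\le2\sqrt q$.*

*(b) If $v\perp W(T)$, then $\mathbb E_T(v\cdot m)^2\le\tau^2$ and $\mathbb E_T(v\cdot x)^2\le16$.*

*(c) If $v\perp W(T)$ and $\|v\|_\infty\le4\tau$, then $\Pr_T(v\cdot x\in I)\le C_1\kappa$ for every interval $I$ of length $12\kappa$. The constant $C_1$ is absolute and does not depend on $c$.*

Affine functions with gradient in a low-dimensional subspace can be enumerated, regardless of their norm.

**Lemma 5.** *Given a subspace $V$, one can compute in time $(d2^{\dim V})^{\mathrm{poly}}$ a list of affine functions with the following property. For any fixed affine $z$ with gradient in $V$, except with probability $\zeta$, some listed $z'$ satisfies $\Pr_S(|\mathrm{clip}\,z'-\mathrm{clip}\,z|>\eta)\le\eta$.*

Now fix a halfspace, unknown to the algorithm. By Fact 1 of Appendix A, it is the sign of some $\ell(x)=w\cdot x-s$ with $|\ell|\ge1$ on the cube and $\|w\|,|s|\le\Gamma=2^{O(d\log d)}$. Define
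$$N(t)=\Pr\nolimits_S(|\ell|\le t),\qquad\rho(V)=\mathrm{dist}(w,V).$$
We say that $V$ *resolves* $\ell$ if $N(\kappa\rho(V))\le3\alpha$. This is a margin condition relative to the part of $w$ outside $V$. As long as it fails, we can move closer to $w$.

**Lemma 6.** *Given $V\supseteq W(S)$ and $2\le K\le\mathrm{poly}$, one can compute in time $(d2^{\dim V+\Delta})^{\mathrm{poly}}$ a list of subspaces $V'\supseteq V$, each of dimension at most $\dim V+\mathrm{poly}\cdot\Delta$. One of them satisfies either $N(\kappa\rho(V'))\le\alpha$ or $\rho(V')\le\rho(V)/K$.*

Lemma 6 cannot simply be iterated. The scale may have to fall by a factor $\Gamma$, and each application multiplies the length of the list. The next lemma crosses any number of scales without branching.

Fix a small absolute constant $c_0$. The *width* $\sigma_T$ is the least $\sigma$ such that $\Pr_T(|\ell|\le\sigma)\ge1-c_0$.

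**Lemma 7.** *Given $T\subseteq S$ with $|T|\ge2\alpha n$, one can compute in time $(de^\Delta)^{\mathrm{poly}}$ a single subspace $V_T\supseteq W(S)$, of dimension at most $\mathrm{poly}\cdot\Delta$, such that $\rho(V_T)\le K_1\sigma_T$. Here $K_1=O(\alpha^{-3/2})$.*

Alternating the two lemmas reduces the mass near the boundary geometrically.

**Proposition 8.** *In time $(de^\Delta)^{\mathrm{poly}}$ one can compute a list of subspaces containing $W(S)$, each of dimension at most $\mathrm{poly}\cdot\Delta$, one of which resolves $\ell$.*

We can now state the guarantees for the two algorithms.

**Theorem 9.** *(Main Result 2) Suppose that $\mathrm{KL}(\mu\|U)\le\Delta$. Algorithm 1 uses $d^{\mathrm{poly}(k/\gamma)}$ examples and time $(de^\Delta)^{\mathrm{poly}(k/\gamma)}$. With probability at least $0.9$, its output satisfies*
$$\mathbb P(\hat\theta\ne Y)\le\min_{f\in\mathcal H_k}\mathbb P(f\ne Y)+\gamma .$$

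**Theorem 10.** *(Main Result 3) Under Assumption 1, Algorithm 2 uses $d^{\mathrm{poly}(k/\gamma)}\mathrm{poly}(1/\epsilon)$ examples and time $(d\chi/\epsilon)^{\mathrm{poly}(k/\gamma)}$. With probability at least $0.95$, the following hold for every $f\in\mathcal H_k$.*

1. *For every $\delta\in[0,1]$, some listed $\theta$ has $R_\delta(\theta)\le(1+\gamma)R_\delta(f)+2\epsilon$.*
2. *Some mixture $\theta$ of listed classifiers has both $\mathrm{FP}(\theta)\le(1+\gamma)\mathrm{FP}(f)+2\epsilon$ and $\mathrm{FN}(\theta)\le(1+\gamma)\mathrm{FN}(f)+2\epsilon$.*

## 4 Examples

### 4.1 Dependent binary features

Assumption 1 holds with $\chi=\mathrm{poly}(d)$ in each of these cases:

- the uniform distribution conditioned on any event of probability at least $1/\mathrm{poly}(d)$;
- product distributions with $\sum_i(\mathbb EX_i)^2=O(\log d)$, for which one may take $\chi=\prod_i(1+(\mathbb EX_i)^2)$;
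- arbitrary mixtures of such distributions with a common bound on $\chi$, by convexity.

For example, let $d$ be even, and mix $U$ equally with the uniform distribution on $\{\sum_ix_i=0\}$. Then $\chi=O(\sqrt d)$. For a unit vector $v$, the halfspace $\sum_ix_i+2^{-d}v\cdot x\ge0$ has at least half of the mass exponentially close to its boundary. Lemma 7 is designed for such cases.

### 4.2 Gaussian features

The Gaussian case reduces to the cube. Suppose the features have a density with second moment at most $\chi$ relative to the standard Gaussian. Replace each coordinate by $r$ randomly ordered signs whose sum is the matching binomial quantile. This maps the Gaussian to $U$, so Assumption 1 follows from Jensen's inequality.

Under the Gaussian, each normalized sum differs from its coordinate by $O(r^{-1/2})$ in mean. A halfspace therefore changes its value with Gaussian probability $O((d/r)^{1/4})$. By Cauchy–Schwarz, $r=\mathrm{poly}(d,k,\chi,1/\epsilon)$ suffices to transfer Theorem 10, with randomized classifiers.

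## 5 Conclusions and Future Work

On the cube, the cost of agnostically learning halfspaces is bounded in terms of the entropy deficiency of the features. This bound tolerates the reweighting that imbalanced metrics require, and so yields an approximation scheme for them.

Our exponent is a large polynomial in $1/\gamma$, and we do not propose the algorithms for practical use. The statistical query lower bounds of [11] indicate that some polynomial dependence is needed. It remains open whether the output can be a halfspace, and whether $U$ can be replaced by a strongly biased product distribution, as sparse text features would require.

## Appendix A

We use the following standard facts. Throughout, $\Pi_E$ denotes orthogonal projection onto $E$.

**Fact 1** [21]. Every halfspace on the cube is the sign of an affine function that has integer coefficients of magnitude $2^{O(d\log d)}$ and does not vanish on the cube.

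**Fact 2** [22]. For a class of VC dimension $r$, a sample of size $O(\eta^{-1}(r\ln(1/\eta)+\ln(1/\zeta)))$ meets every member of probability at least $\eta$, except with probability $\zeta$.

**Fact 3** [23, Corollary 2.4]. There is an absolute $c_1>0$ such that, for every subspace $E$ and vector $u$,
$$U\big(\|\Pi_Ex-u\|<\tfrac12\sqrt{\dim E}\big)\le2e^{-c_1\dim E}.$$

**Fact 4** (Gibbs variational inequality). For every $g$, $\mathbb E_\mu g\le\mathrm{KL}(\mu\|U)+\ln\mathbb E_Ue^g$. In particular, $\mu(A)\ln(1/U(A))\le\Delta+1$.

**Fact 5** (smoothness of $L_q$). For even $q\ge2$, on any measure space and for $f\neq0$,
$$\|f+g\|_q^2\le\|f\|_q^2+2\|f\|_q^{2-q}\int f^{q-1}g+(q-1)\|g\|_q^2 .$$

**Predictors.** Let $\mathcal M$ consist of all $m=(m_1,\dots,m_d)$ built as follows. For each $i$ in turn, start with $m_i=0$ and make at most $2/\zeta^2$ updates
$$m_i\leftarrow[m_i+\zeta g].$$
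The *test* $g$ is, up to sign, either the current $m_i$ or a monomial of degree at most $D$ in $\xi_1/2,\dots,\xi_{i-1}/2$, where $\xi_j=x_j-m_j$. The bracket truncates to $[-1,1]$ and then rounds toward zero to a multiple of $\zeta^2/8$. Thus $|g|\le1$, each $m_i$ depends only on $x_1,\dots,x_{i-1}$, and $\ln|\mathcal M|\le d^{\mathrm{poly}}$.

Put $\Lambda_m=\sum_i\ln(1+m_ix_i/2)$. Averaging over the coordinates in reverse order gives $\mathbb E_Ue^{\Lambda_m}=1$. Fact 4 then gives $\mathbb E_\mu\max(\Lambda_m,0)\le\Delta+\ln2$.

**Good samples.** A *slab* is a set $\{|a|\le2\}$ with $a$ affine. Call $S$ good if the following hold.

- **(G1)** $\mathbb E_S\max(\Lambda_m,0)\le\Delta+2$ for all $m\in\mathcal M$.
- **(G2)** $\Pr_S(A)\le\mu(A)+\alpha/2$ whenever $A$ is the set of points lying in at least a given number of slabs from a collection of at most $d$ slabs.
- **(G3)** Empirical and true errors differ by at most $\alpha$, on $\mathcal H_k$ and on all possible outputs of Algorithm 1.

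A sample of size $d^{\mathrm{poly}}$ is good with probability at least $0.95$. For (G1), use $\Lambda_m\le d$, Hoeffding's inequality and a union bound. For (G2) and (G3), use the VC inequality, since each class has at most $n^{d^{\mathrm{poly}}}$ traces on $n$ points. Indeed, given $m\in\mathcal M$, an output is a polynomial threshold function of degree $D$ in $(x,\xi)$ on each of at most $3^k$ cells cut out by $2k$ halfspaces. We stop the algorithm if it exceeds the time bound proved for good samples.

## Appendix B: Proofs

### Proof of Lemma 4

*Construction.* For each $i$, update $m_i$ as long as some test has $\mathbb E_T[\xi_ig]>\zeta$. Adding $\zeta g$ lowers $\mathbb E_T\xi_i^2$ by at least $\zeta^2$. Truncation does not raise it, and rounding raises it by at most $\zeta^2/2$. Its initial value is one, so the process ends with $m\in\mathcal M$ and
$$|\mathbb E_T[\xi_ig]|\le\zeta\quad\text{for all }i\text{ and all tests }g.\tag{2}$$

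Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, we have $\ln(1+m_ix_i/2)\ge m_i^2/4+m_i\xi_i/2$. By (G1) and (2),
$$\mathbb E_T\|m\|^2\le4(\Delta+2)/\kappa^3+2d\zeta\le13\Delta/\kappa^3 .$$
Let $W(T)$ be spanned by the eigenvectors of $\mathbb E_T[mm^\top]$ with eigenvalue above $\tau^2/2$, together with the coordinate vectors $e_i$ for which $\mathbb E_Tm_i^2>\tau^2$. Its dimension is $O(\Delta/(\kappa^3\tau^2))$. The first claim in (b) follows. It holds with a factor of two to spare, so rational approximations to the eigenvectors suffice. The second claim follows from the first and from (a).

*Part (a).* Let $M_i=\sum_{j\le i}v_j\xi_j$. As a polynomial in $\xi/2$, the power $M_{i-1}^{q-1}$ has coefficients of total absolute value at most $(2\sqrt d)^{q-1}$. By (2),
$$|\mathbb E_T[M_{i-1}^{q-1}\xi_i]|\le(2\sqrt d)^{q-1}\zeta .$$
Adjoin to the empirical probability space an atom of mass one, on which every $M_i$ equals one. Fact 5 shows that $(1+\mathbb E_TM_i^q)^{2/q}$ increases at step $i$ by at most
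$$2|v_i|(2\sqrt d)^{q-1}\zeta+4(q-1)v_i^2 .$$
Summing gives $\|M_i\|_q^2\le2+4(q-1)\le4q$ for every $i$.

*Part (c).* We use Lindeberg's replacement argument. Fix $a\in\mathbb R$, and put $\lambda=2/\kappa$, $q=D/4$ and
$$\psi(t)=\left(\frac{\sin((t-a)/\kappa)}{(t-a)/\kappa}\right)^2 .$$
Then $|\psi^{(j)}|\le\lambda^j$ for all $j$, $\int\psi=O(\kappa)$, and $\psi\ge1/5$ on $[a-2\kappa,a+2\kappa]$. Let $p$ be the Taylor polynomial of $\psi$ at zero of degree $q-1$. For $j\le3$,
$$|p^{(j)}(t)-\psi^{(j)}(t)|\le\lambda^j\frac{(\lambda|t|)^{q-j}}{(q-j)!}.$$
Since $q$ is at least a large multiple of $\lambda^2$, any random variable $R\ge0$ with $\|R\|_{2q}\le6\sqrt{2q}$ satisfies
$$\Big\|\sup_{|t|\le R}|p^{(j)}(t)-\psi^{(j)}(t)|\Big\|_2\le\lambda^j2^{-(q-3)}\le\kappa\lambda^j .\tag{3}$$

Let $G,G'$ be independent standard Gaussians, independent of the sample point. Put $A_i=M_{i-1}+(\sum_{j>i}v_j^2)^{1/2}G$. Then
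$$\mathbb E_Tp(M_d)-\mathbb Ep(G)=\sum_i\mathbb E\big[p(A_i+v_i\xi_i)-p(A_i+v_iG')\big].$$
Expand each summand around $A_i$. By the proof of (a), inequality (3) applies with $R=|A_i|+2+|G'|$.

- The first-order term is $v_i\mathbb E[p'(A_i)\xi_i]$. After averaging over $G$, $p'(A_i)$ is a polynomial in $\xi_1/2,\dots,\xi_{i-1}/2$. Its coefficients have total absolute value at most $\lambda(2\sqrt d)^q\,\mathbb Ee^{\lambda(1+|G|)}\le(2d)^{2q}$. By (2), these terms total at most $\sqrt d(2d)^{2q}\zeta\le\kappa$.
- The second-order term is $\frac12v_i^2\mathbb E[p''(A_i)(\xi_i^2-1)]$. We have $|\xi_i^2-1|\le3|m_i|$, and $\mathbb E_Tm_i^2\le\tau^2$ whenever $v_i\ne0$. By Cauchy–Schwarz and (3), these terms total $O(\lambda^2\tau)$.
- By Cauchy–Schwarz and (3), the remainders total $O(\lambda^3\sum_i|v_i|^3)=O(\lambda^3\tau)$.

All three totals are $O(\kappa)$. Applying (3) with $j=0$ gives $\mathbb E_T\psi(M_d)\le\mathbb E\psi(G)+O(\kappa)=O(\kappa)$. Hence $\Pr_T(|v\cdot\xi-a|\le2\kappa)=O(\kappa)$. Also $\Pr_T(|v\cdot m|>\kappa)\le\tau^2/\kappa^2$, so $\Pr_T(|v\cdot x-a|\le\kappa)=O(\kappa)$. Six such intervals cover $I$. $\square$

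### Proof of Lemma 5

Cover the real line by the two rays outside $[-1/\eta,1/\eta]$ and by $O(\eta^{-2})$ intervals of length at most $\eta$, all closed. Draw $\mathrm{poly}\cdot(\dim V+\ln d)$ points from $S$. For each assignment of a ray or interval to each drawn point, use linear programming to find an affine $z'$ with gradient in $V$ and values in the assigned sets, if one exists.

The assignment induced by $z$ is feasible. For the resulting $z'$, the set $\{|\mathrm{clip}\,z'-\mathrm{clip}\,z|>\eta\}$ contains no drawn point. With $z$ fixed, each such set is a union of two sets on which $z'$ lies above or below a fixed function. These sets have VC dimension $O(\dim V+1)$, so Fact 2 applies. $\square$

### Proof of Lemma 6

One *round* produces from $V$ the following subspaces:

- $V+\mathrm{span}(e_i)$ for every $i$;
- $V+W(T)$ for every $z'$ listed by Lemma 5 and every bin $T=\{x\in S:j\kappa\le z'(x)<(j+1)\kappa\}$ with $|T|\ge\kappa^3n$.

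Write $\rho=\rho(V)$, and suppose that $N(\kappa\rho)>\alpha$. We claim that one of these subspaces is within distance $\rho\sqrt{1-\tau^2}$ of $w$. The lemma then follows by applying $\lceil2\tau^{-2}\ln K\rceil$ rounds and keeping every subspace encountered.

Since $|\ell|\ge1$, we have $\rho>0$. Write $\ell/\rho=z+v\cdot x$, where $z$ has gradient in $V$ and $v\perp V$ is a unit vector. If some $|v_i|\ge\tau$, then adding $e_i$ proves the claim. So assume $\|v\|_\infty<\tau$, and let $z'$ approximate $z$ as in Lemma 5.

By Lemma 4(b), $\Pr_S(|v\cdot x|>8/\sqrt\alpha)\le\alpha/4$. So at least $\alpha n/2$ points satisfy
$$|z+v\cdot x|\le\kappa,\qquad|v\cdot x|\le8/\sqrt\alpha,\qquad|z'-z|\le\eta .$$
Here clipping is inactive, because $8/\sqrt\alpha+1<1/\eta$. These points occupy at most $20/(\kappa\sqrt\alpha)$ bins. Among those bins, the ones with fewer than $\kappa^3n$ points contain at most $\alpha n/4$ points in total. Hence some bin $T$ with $|T|\ge\kappa^3n$ and midpoint $a$ has
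$$\Pr\nolimits_T(|v\cdot x+a|\le2\kappa)\ge\alpha/4 .$$

Let $V'=V+W(T)$ and $v'=\Pi_{V'}v$. Then $\rho(V')=\rho\sqrt{1-\|v'\|^2}$, so it suffices to rule out $\|v'\|<\tau$.

Suppose that $\|v'\|<\tau$. Since $v'\perp V$, Lemma 4(b) for $S$ gives $\mathbb E_T(v'\cdot x)^2\le16\tau^2/\kappa^3$. Thus $\Pr_T(|v'\cdot x|>\kappa)\le\kappa$. The unit vector $u=(v-v')/\|v-v'\|$ is orthogonal to $W(T)$ and has $\|u\|_\infty\le4\tau$. Yet $u\cdot x$ lies in an interval of length $12\kappa$ on a fraction at least $\alpha/4-\kappa$ of $T$. For small $c$, this contradicts Lemma 4(c). $\square$

### Proof of Lemma 7

Call an affine function $a$ *flat* if its coefficients are at most $\Gamma$ in magnitude and $\Pr_T(|a|\le2)\ge1-3c_0$. Call a collection of flat functions *separated* if each gradient is at distance at least $20$ from the span of the others.

*Step 1: A separated collection has size $r=O(\Delta/\alpha)$.* Take any $q\ge r/2$ of its members, and let $A$ be the matrix whose rows are their gradients. The singular values $s_j$ of $A$ satisfy
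$$\sum_js_j^{-2}=\mathrm{tr}(AA^\top)^{-1}=\sum_j\mathrm{dist}(\text{row }j,\ \text{span of the other rows})^{-2}\le q/400 .$$
So the right singular vectors with $s_j^2\ge200$ span a space $E$ with $\dim E\ge q/2$. If $x$ and $x'$ lie in all $q$ slabs, then $\|A(x-x')\|\le4\sqrt q$, and therefore
$$\|\Pi_E(x-x')\|\le0.4\sqrt{\dim E}.$$
By Fact 3, the intersection of these slabs has uniform measure at most $2e^{-c_1r/4}$.

Choose $c_0\le1/12$ so that, for every $r$, an $r$-element set has at most $e^{c_1r/8}$ subsets of size at least $(1-6c_0)r$. Let $Q$ be the set of points lying in at least $(1-6c_0)r$ of the slabs. Then $U(Q)\le2e^{-c_1r/8}$. By Markov's inequality, $Q$ contains at least half of $T$, so (G2) gives $\mu(Q)\ge\alpha/2$. Fact 4 now yields $r=O(\Delta/\alpha)$.

*Step 2: Local search.* Start with the empty collection, and repeat the following.

1. Let $V$ be the span of $W(S)$ and the current gradients.
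2. Use Step 3 to look for a flat function whose gradient is at distance at least $80$ from $V$. If none is found, return $V_T=V$.
3. Add that function. Then, as long as some gradient is at distance less than $20$ from the span of the others, delete one such member.

The gradients remain linearly independent. Consider the volume of the parallelepiped they span, divided by $40^r$. It starts at one, and it at least doubles with every addition and every deletion. It never exceeds $(\sqrt d\,\Gamma)^d$. So there are $O(d^2\log d)$ operations in all. Whenever $V$ is formed, the collection is separated, so $\dim V\le\mathrm{poly}\cdot\Delta$.

*Step 3: Finding an addition.* Put $b=1+4/\sqrt{c_0\alpha}$, $K=400b$ and $K_1=K/\kappa$. Apply Lemma 6 to $V$ and $K$. For each listed $V'$, draw $\mathrm{poly}\cdot(\dim V'+\ln d)$ points from $T$.

Enumerate every subset of the drawn points, and every $e$ in a $1/2$-net of the unit sphere of $V'\cap V^\perp$. The net can be taken of size $2^{O(\dim V')}$. For each pair, solve the linear program
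$$\nabla a'\in V',\qquad\nabla a'\cdot e\ge100,\qquad|a'|\le1\text{ on the subset},$$
with all coefficients at most $\Gamma$ in magnitude. Round the coefficients of a solution toward zero to multiples of $1/(d+1)$. This changes its values and its gradient by at most one, and keeps bit lengths polynomial throughout the search. Accept the result if it is flat and its gradient is at distance at least $80$ from $V$. Both conditions can be checked directly.

It remains to show that some candidate is accepted whenever $\rho=\rho(V)>K_1\sigma_T$.

We have $N(\sigma_T)\ge2\alpha(1-c_0)>\alpha$. So the first alternative of Lemma 6 implies $\rho(V')<\sigma_T/\kappa<\rho/K$. In either alternative, then, some listed $V'$ has $\rho(V')\le\rho/K$. Define
$$a(x)=\frac{K}{b\rho}\big((\Pi_{V'}w)\cdot x-s\big).$$
On all but a fraction $c_0$ of $T$, we have $|\ell|\le\sigma_T\le\rho/K$. By Lemma 4(b) for $S$, on all but a fraction $c_0$ of $T$ we have
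$$|(w-\Pi_{V'}w)\cdot x|\le\frac{4\rho}{K\sqrt{c_0\alpha}}.$$
Hence $\Pr_T(|a|\le1)\ge1-2c_0$.

The coefficients of $a$ are at most $\Gamma$ in magnitude, since $\rho>K_1\sigma_T\ge K$. Moreover,
$$\mathrm{dist}(\nabla a,V)\ge\frac{K(\rho-\rho(V'))}{b\rho}\ge200,$$
so some net vector $e$ has $\nabla a\cdot e\ge100$. The program for this $e$, with the subset of drawn points on which $|a|\le1$, is therefore feasible.

By Fact 2, except with probability $\zeta$, every solution $a'$ has $\Pr_T(|a|\le1<|a'|)\le c_0$. After rounding, $a'$ is flat, and its gradient is at distance at least $99$ from $V$. $\square$

### Proof of Proposition 8

Start from $W(S)$. One *phase* transforms a subspace $V_0$ as follows, branching over all listed choices.

1. Obtain $V_1$ from $V_0$ by Lemma 6 with $K=32/\sqrt\eta$.
2. Obtain $z'$ from $V_1$ by Lemma 5, and set $T=\{x\in S:|z'(x)|\le1/2\}$. Discard the branch if $|T|<2\alpha n$.
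3. Compute $V_T$ by Lemma 7. Obtain $V_2$ from $V_T$ by Lemma 6 with $K=2K_1$.
4. Output $V_1+V_2$.

Keep every subspace encountered. We show that, if none of them resolves $\ell$, then some branch has
$$N(\rho(V_1+V_2))\le(1-c_0/2)\,N(\rho(V_0)).\tag{4}$$

Write $\rho_0=\rho(V_0)$, so that $N(\kappa\rho_0)>3\alpha$. Choose $V_1$ with $\rho(V_1)\le\rho_0\sqrt\eta/32$, and put $z=((\Pi_{V_1}w)\cdot x-s)/\rho_0$. By Lemma 4(b), $\Pr_S(|z-\ell/\rho_0|>1/8)\le\eta$. Choose $z'$ approximating $z$. Outside a set of at most $2\eta n$ points,
$$\{|\ell|\le\rho_0/4\}\subseteq T\subseteq\{|\ell|\le\rho_0\}.$$
In particular, $2\alpha\le|T|/n\le N(\rho_0)+2\eta$.

Choose $V_2$ with $\rho(V_2)\le\sigma_T/2$. Then $\rho'=\rho(V_1+V_2)$ is at most $\rho_0/4$ and strictly less than $\sigma_T$. By the definition of width,
$$N(\rho')\le(1-c_0)|T|/n+2\eta\le(1-c_0)N(\rho_0)+4\eta .$$
Since $N(\rho_0)>3\alpha$ and $4\eta=c\alpha$, this proves (4) when $c\le c_0$.

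Hence $O(\log(1/\alpha))$ phases produce a resolving subspace. Each phase adds at most $\mathrm{poly}\cdot\Delta$ to the dimension and branches in at most $(de^\Delta)^{\mathrm{poly}}$ ways. $\square$

### Proof of Theorem 9

Let $f\in\mathcal H_k$ be optimal. Write $f=J(\ell_1,\dots,\ell_k)$, where $J:\mathbb R^k\to\{0,1\}$ depends only on the signs of its arguments.

The preceding proofs, applied to $\ell_1,\dots,\ell_k$, follow one branch for each $\ell_j$. Together with the argument below, they rely on $(dk/\gamma)^{O(1)}$ subsamples. Each fails with conditional probability at most $\zeta$. So with probability at least $0.9$, the sample is good and none of these subsamples fails.

For each $j$, let $V_j$ resolve $\ell_j$, and put $\bar\rho_j=\max(1,\rho(V_j))$. Decompose
$$\ell_j/\bar\rho_j=z_j+v_j\cdot\xi+v_j\cdot m,$$
where $\nabla z_j\in V_j$, $v_j\perp V_j$ and $\|v_j\|\le1$. Let $z_j'$ approximate $z_j$, and set $u_j=\mathrm{clip}\,z'_j+v_j\cdot\xi$.

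Since $V_j$ resolves $\ell_j$ and $|\ell_j|\ge1$, Lemmas 4 and 5 show that all but a fraction $6\alpha$ of $S$ satisfies
$$|\ell_j|/\bar\rho_j>\kappa,\qquad|\mathrm{clip}\,z_j'-\mathrm{clip}\,z_j|\le\eta,\qquad|v_j\cdot m|\le\eta,\qquad|v_j\cdot\xi|\le1/(2\eta).$$
At such a point, $u_j$ has the sign of $\ell_j$, and $|u_j|\ge\kappa/2$. Indeed, if $|z_j|\le1/\eta$, then $|u_j-\ell_j/\bar\rho_j|\le\kappa/2$. Otherwise both $u_j$ and $\ell_j/\bar\rho_j$ have the sign of $z_j$ and magnitude at least $1/(2\eta)-\eta$.

Put $\lambda=\kappa^{-2}$. Convolve $J$ in each coordinate with the probability density proportional to $\sin^2(\lambda t/2)/t^2$, and call the result $\tilde J$. This density has mass at most $3\kappa$ outside $[-\kappa/2,\kappa/2]$. Hence
$$\mathbb E_S|\tilde J(u)-f|\le6k\alpha+3k\kappa .$$

The function $\tilde J$ takes values in $[0,1]$ and has spectrum in $[-\lambda,\lambda]^k$. By Bernstein's inequality, its partial derivatives of order $D$ are bounded by $\lambda^D$. Lemma 4(a) gives $\|u_j\|_D\le1/\eta+2\sqrt D\le3\sqrt D$. So the Taylor polynomial $p$ of $\tilde J$ at zero, of degree $D-1$, satisfies
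$$\mathbb E_S|p(u)-\tilde J(u)|\le\frac{\mathbb E_S(\lambda\|u\|_1)^D}{D!}\le\Big(\frac{3ek\lambda}{\sqrt D}\Big)^D\le2^{-D}.$$
Thus $\mathbb E_S|p(u)-f|\le8k\alpha$, and $p(u)$ is feasible in one of the regressions of Algorithm 1.

A uniformly random threshold in $[0,1]$ turns any real-valued fit into a classifier whose expected error is at most the $L_1$ error of the fit. So the output has empirical error at most that of $f$ plus $8k\alpha$. By (G3), its true excess error is at most $10k\alpha=\gamma$. There are $(de^\Delta)^{\mathrm{poly}}$ regressions, each a linear program of size $d^{\mathrm{poly}}$. $\square$

### Proof of Theorem 10

We amplify each call to Algorithm 1 by repetition and hold-out selection, and use fresh samples for each estimate. Polynomially many calls and estimates are made, so we may assume that all succeed, with probability at least $0.95$.

Fix a grid value $\delta$. Whenever Step 2 is reached, $Z_\phi\ge\epsilon/2$. The marginal $\mu'$ of $\mathbb P_\phi$ then satisfies $\mu'\le2\mu/\epsilon$. By Jensen's inequality,
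$$\mathrm{KL}(\mu'\|U)\le\ln\Big(2^d\sum_x\mu'(x)^2\Big)\le\ln(4\chi/\epsilon^2).$$
So Theorem 9 applies.

Consider the nonnegative potential $\mathbb E\big[c_\delta(y)\int_{y\phi}^\infty\omega(u)\,du\big]$, which is initially at most $1/2$. Since $\omega$ is 1-Lipschitz, an update with step $t=\gamma'\epsilon/2$ lowers it by at least $t\gamma'Z_\phi-t^2/2\ge t^2/2$. There are therefore at most $t^{-2}$ updates. This gives the time and sample bounds.

Let $\theta=\mathrm{sign}\,\phi$ at termination. Since $\omega(y\phi)=1$ wherever $\theta$ errs,
$$R_\delta(\theta)=Z_\phi\,\mathbb P_\phi(\theta\ne y).$$
If the algorithm stops in Step 1, this is at most $\epsilon$.

If it stops in Step 3, both correlations are at most $2\gamma'$. The bound for $-\theta$ gives $R_\delta(\theta)\le Z_\phi(1+2\gamma')/2$. The bound for $h$, together with Theorem 9, gives $\mathbb E_{\mathbb P_\phi}[yf]\le4\gamma'$ for every $f\in\mathcal H_k$. Since $\omega\le1$, it follows that $R_\delta(f)\ge Z_\phi(1-4\gamma')/2$. Finally, $(1+2\gamma')/(1-4\gamma')\le1+\gamma$.

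In both cases, $R_\delta(\theta)\le(1+\gamma)R_\delta(f)+\epsilon$. Each risk is 1-Lipschitz in $\delta$, so passing to the nearest grid point proves the first claim.

For the second claim, $R_\delta(\theta)-(1+\gamma)R_\delta(f)$ is affine in $\delta$ and in the mixture $\theta$. By the minimax theorem, a single mixture makes it at most $2\epsilon$ for all $\delta$. Take $\delta=1$ and $\delta=0$. $\square$

### Proof of Theorem 2

Run Algorithm 2 with parameters $\gamma/B$ and $\epsilon'=\epsilon b_0/(16B)$. Let $f$ maximize $\mathcal L$ over $\mathcal H_k$. Put $t=1-\mathcal L(f)$, and $\lambda_j=a_j-tb_j\in[0,2]$ for $j=1,2$. By (1), every classifier $\theta$ satisfies
$$1-\mathcal L(\theta)-t=\frac{\lambda_1\mathrm{FP}(\theta)+\lambda_2\mathrm{FN}(\theta)-tb_0}{b_0+b_1\mathrm{FP}(\theta)+b_2\mathrm{FN}(\theta)},$$
and the numerator vanishes at $f$.

If $\lambda_1=\lambda_2=0$, then $t=0$ and the metric is constant. Otherwise apply Theorem 10 with $\delta=\lambda_1/(\lambda_1+\lambda_2)$. Some listed $\theta$ makes the numerator at most $\gamma tb_0/B+8\epsilon'$. The denominator is at least $b_0/B$, so
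$$1-\mathcal L(\theta)\le(1+\gamma)t+\epsilon/2 .$$

On a fresh sample, estimate FP and FN for every listed classifier to within a small constant multiple of $\epsilon b_0/B$, with total failure probability at most $0.05$. This estimates each value of $\mathcal L$ to within $\epsilon/4$. Return the classifier with the largest estimate. $\square$
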